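\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{claim}[theor]{Claim}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mfm}{\mathfrak{m}}
\newcommand{\mbbP}{\mathbb{P}}
\newcommand{\mbbE}{\mathbb{E}}
\newcommand{\fr}{\mathrm{fr}}

\title[A short proof of concentration for neural networks]
{A short proof of Koponen's concentration result for multilayer feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Koponen concerns feedforward neural networks of fixed depth with $n$ independent and
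identically distributed inputs, continuous aggregation functions, and weights that asymptotically
follow fixed densities. It says that the output is close to a constant, except with probability
exponentially small in $n$. We give a proof of about one page. After the weights have been rounded to
finitely many values, one computation of an expectation handles every layer. The proof allows an
arbitrary input distribution and does not need the weight densities to be continuous.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
In a multilayer feedforward neural network (NN), each neuron outside the input layer computes its value
from the values in the preceding layer and the weights of its incoming connections.
Koponen \cite[Theorem~3.3]{Kop} found that if the network is large and its input is random noise, then
the approximate distribution of the weights is enough to predict the output.
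The purpose of this article is to give a simpler proof of that result.
Its precise form is Theorem~\ref{main} below.

\medskip
\noindent
{\bf Main result, informally.} {\em
Consider NNs with a fixed number of layers, $n$ input neurons and polynomially bounded width.
Suppose that the weights entering each neuron of layer $i$ asymptotically follow a density $W_i$, and
that the activation functions are given by continuous aggregation functions.
If the inputs are independent with a fixed common distribution, then each layer $i \geq 2$ has a
constant $\psi_i$ such that, for every $\varepsilon > 0$, the probability that some value in the layer
lies outside $(\psi_i - \varepsilon, \psi_i + \varepsilon)$ is exponentially small in $n$.}

\medskip
\noindent
A continuous aggregation function has two properties. Its value changes little if every entry of its
argument is moved a little, and it takes nearly equal values on long sequences with similar histograms.
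The proof in \cite[Section~4]{Kop} estimates the histogram of the sequence that a neuron actually
receives, in order to apply the second property. For this it approximates planar regions from inside
and outside by grid squares, and it uses connectedness arguments to show that certain bins are empty.
The second layer and the later layers are treated separately.

We apply the first property before forming any histogram. It lets us round the weights to finitely many
values, and replace a layer that is already known to concentrate by its constant.
The expected frequency of each bin is then a finite linear combination of the proportions
that the hypothesis on the weights controls; see~\eqref{expectation}.
This one identity gives both the limiting histogram and the empty bins, in every layer.

\subsection*{Related work}

The only earlier proof of the theorem that we know of is the original one.
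From it we keep the induction over layers, the division of the weights into short intervals, the
combination of a Chernoff type bound with a union bound, and the Cauchy type argument that produces the
limit. The notion of continuity is a variant of the one in \cite{KopCont}.
Comparing a sequence with a uniformly close one that takes finitely many values, and then comparing
frequencies, is the idea behind the ``uniform point continuity'' of Koponen and Weitk\"amper
\cite[Definition~4.8]{KW}, in work that builds on Jaeger \cite{Jae}.
Our contribution is to apply such a rounding to the weights and to observe that it makes the geometric
part of the proof unnecessary.
Convergence results for graph neural networks on random graphs appear in \cite{ABCF, CKTV}; they are not
used here.

\subsection*{Preliminaries}

Throughout, $\mfm \geq 1$ is fixed and $J := [-\mfm, \mfm]$.
An event depending on $n$ holds {\em with exponentially high probability} (w.e.h.p.) if, for some
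$c > 0$, its probability is at least $1 - e^{-cn}$ for all large $n$.
If two events hold w.e.h.p., then so does their intersection, which in particular is nonempty for
large $n$.
The only probabilistic tool is Hoeffding's inequality \cite{Hoe}, in a weak form whose standard proof
we recall.

\begin{lem}\label{hoeffding}
If $Z$ is the average of independent $0/1$-valued random variables $Z_1, \ldots, Z_n$ and $s > 0$, then
$\mbbP(|Z - \mbbE Z| \geq s) \leq 2e^{-s^2 n/2}$.
\end{lem}

\begin{proof}
By convexity, $e^{su} \leq \cosh s + u \sinh s$ for $|u| \leq 1$, so
$\mbbE\, e^{\pm s(Z_k - \mbbE Z_k)} \leq \cosh s \leq e^{s^2/2}$.
By independence and Markov's inequality, each of the two tails has probability at most
$e^{-s^2 n} e^{s^2 n/2}$.
\end{proof}

\section{Aggregation functions}

\noindent
An {\em aggregation function} assigns a number $F(\bar q) \in J$ to every finite nonempty sequence
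$\bar q$ of numbers from $J$, in a way that does not depend on the order of the entries.

\begin{defin}\label{continuous}
An aggregation function $F$ is {\em continuous} if it has the following two properties.
\begin{enumerate}
\item For each $\varepsilon > 0$ there is $\theta > 0$ such that
$|F(\bar q) - F(\bar q')| \leq \varepsilon$ whenever $\bar q$ and $\bar q'$ have equal length and
corresponding entries differ by at most $\theta$.

\item For each $\varepsilon > 0$ there are $\delta \in (0, 1)$, positive integers $M$ and $N$, and
intervals $I_j$ ($-M \leq j < M$) that cover $J$, where $I_j$ has endpoints $j\mfm/M$ and
$(j+1)\mfm/M$, such that the following holds.
If $\bar\alpha = (\alpha_j)_{-M \leq j < M}$ has all its entries in $\{0\} \cup (\delta, 1]$, and both
$\bar q$ and $\bar q'$ fit $\bar\alpha$, then $|F(\bar q) - F(\bar q')| \leq \varepsilon$.

Here, writing $\fr_j(\bar q)$ for the proportion of entries of $\bar q$ that lie in $I_j$, we say that
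$\bar q$ {\em fits} $\bar\alpha$ if
\begin{enumerate}
\item $\bar q$ has length at least $N$,
\item $|\fr_j(\bar q) - \alpha_j| < \delta$ for all $j$, and
\item $\fr_j(\bar q) = 0$ whenever $\alpha_k = 0$ for all indices $k$ with $|k - j| \leq 1$.
\end{enumerate}
\end{enumerate}
\end{defin}

\noindent
With closed intervals $I_j$ this is \cite[Definition~2.2]{Kop}, whose clauses (c) and (d) are merged in
our clause (c). We allow any convention at the endpoints, which can only enlarge the class of
functions. For instance, disjoint intervals show that the average qualifies, because the averages of two
sequences that fit the same $\bar\alpha$ then differ by at most $\mfm/M + 4M\mfm\delta$.
In \cite{Kop} the number $\delta$ is thought of as small, but the bound $\delta < 1$ is not written out.
It has to be understood, since for $\delta \geq 1$ property~(2) is vacuous and the theorem fails
(Example~\ref{delta}).

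\section{Representation of the networks}

\noindent
Fix $\rho \geq 2$, a polynomial $\zeta$ and a Borel probability measure $\mu$ on $J$.
For $i = 2, \ldots, \rho$, fix a probability density $W_i$ on $J$, a continuous function
$g_i : J^2 \to J$ and a continuous aggregation function $F_i$.

For each positive integer $n$, the network $\mcB_n$ has disjoint nonempty layers
$L_{n,1}, \ldots, L_{n,\rho}$ and a nonrandom weight $w(a, b) \in J$ for all $a \in L_{n,i-1}$ and
$b \in L_{n,i}$, $i = 2, \ldots, \rho$. For such $b$ and an interval $T \subseteq J$, put
\[
\pi_b(T) := \frac{|\{a \in L_{n,i-1} : w(a, b) \in T\}|}{|L_{n,i-1}|}.
\]
Each neuron $a$ has a random value $V(a) \in J$. We make the following assumptions.

\begin{enumerate}
\item[(N1)] $|L_{n,1}| = n$, $L_{n,\rho} = \{o_n\}$, and no layer has more than $\zeta(n)$ neurons.

\item[(N2)] For each $i \geq 2$ and each interval $T \subseteq J$ of positive length,
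$\pi_b(T) \to \int_T W_i$ as $n \to \infty$, uniformly in $b \in L_{n,i}$.
If $\int_T W_i = 0$ and $n$ is large enough, then $\pi_b(T) = 0$ for all $b \in L_{n,i}$.

\item[(N3)] The values $V(a)$, $a \in L_{n,1}$, are independent with distribution $\mu$.
For $i \geq 2$ and $b \in L_{n,i}$,
\[
V(b) = F_i\Big( \big( g_i(V(a), w(a, b)) \big)_{a \in L_{n,i-1}} \Big).
\]
\end{enumerate}

\noindent
By Definition~\ref{continuous}(1), each $V(b)$ is a composition of continuous functions of the inputs,
so it is a random variable.

In the model theoretic notation of \cite{Kop}, $w(a, b)$ is $E^{\mcB_n}(a, b)$ and $V(a)$ is
$P^{\mathcal{A}}(a)$ for a random state $\mathcal{A}$.
The setting (A1)--(A9) of that paper is the special case in which $\mu$ has a density and the $W_i$ are
continuous. Our (N2) is its (A7). The denominator in (A7) is misprinted as $|L_{n,i}|$; the informal
statement and the proof in \cite{Kop} use $|L_{n,i-1}|$, as we do.

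\begin{rem}\label{width}
For $i \geq 2$ we have $|L_{n,i-1}| \to \infty$.
Indeed, for any $N$ we can partition $J$ into $N$ intervals on each of which $W_i$ has integral $1/N$.
By (N2), for large $n$ each of them contains one of the weights entering any given $b \in L_{n,i}$.
\end{rem}

\begin{theor}\label{main}
Assume {\rm (N1)--(N3)}. For each $i = 2, \ldots, \rho$ there is $\psi_i \in J$, depending only on $\mu$
and on $W_k, g_k, F_k$ for $k \leq i$, with the following property.
For every $\varepsilon > 0$ there is $c > 0$ such that, for all large $n$,
\[
\mbbP\big( |V(b) - \psi_i| < \varepsilon \text{ for all } b \in L_{n,i} \big) \geq 1 - e^{-cn}.
\]
\end{theor}

\noindent
The case $i = \rho$ gives \cite[Theorem~3.3]{Kop}, with $\psi = \psi_\rho$.
We also recover the reduction to two layers, \cite[Corollary~3.4]{Kop}.

\begin{cor}\label{two}
Let $h : J \to J$ be continuous with $h(\psi_2) = \psi_\rho$.
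Keep only the input layer of $\mcB_n$ and one neuron of its second layer, and replace $F_2$ by
$h \circ F_2$. Then $h \circ F_2$ is a continuous aggregation function, the new networks satisfy
{\rm (N1)--(N3)}, and for each $\varepsilon > 0$ their output lies in
$(\psi_\rho - \varepsilon, \psi_\rho + \varepsilon)$ w.e.h.p.
\end{cor}

\begin{exam}\label{delta} {\bf (The necessity of $\delta < 1$)}
Suppose that $\delta \geq 1$ were allowed in Definition~\ref{continuous}(2).
Then $\bar\alpha$ would have to be the zero vector, which by (c) no sequence fits.
So $F(q_1, \ldots, q_t) := (-1)^t$ would count as continuous.
With $\rho = 2$, $F_2 = F$, constant $W_2$ and equally spaced weights, (N1)--(N3) hold and the output is
$(-1)^n$.
\end{exam}

\section{Proofs}

\subsection{The base case and the induction step}

We prove Theorem~\ref{main} by induction on $i$, with one argument for all $i \geq 2$.
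Write $F, g, W$ for $F_i, g_i, W_i$. For $a \in L_{n,i-1}$ put
\[
Y_a := \begin{cases} V(a) & \text{if } i = 2, \\ \psi_{i-1} & \text{if } i > 2. \end{cases}
\]
In both cases the $Y_a$ have a common distribution $\lambda$ that does not depend on $n$.
Let $\varepsilon > 0$.

\medskip
\noindent
{\em Rounding.}
By Definition~\ref{continuous}(1) and the uniform continuity of $g$, there is $\eta > 0$ such that, for
every $t$, the number $F(g(v_1, w_1), \ldots, g(v_t, w_t))$ changes by at most $\varepsilon$ when each
$v_k$ and each $w_k$ is moved by at most $\eta$ within $J$.
Partition $J$ into finitely many intervals $T$ of positive length at most $\eta$.
Choose a point $r_T$ in each, and let $r(x) := r_T$ for $x \in T$.
For $b \in L_{n,i}$ define
\[
\bar q_b := \big( g(Y_a, r(w(a, b))) \big)_{a \in L_{n,i-1}}.
\]
W.e.h.p.\ we have $|V(a) - Y_a| \leq \eta$ for all $a \in L_{n,i-1}$.
This is trivial if $i = 2$ and follows from the induction hypothesis if $i > 2$. Hence
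\begin{equation}\label{rounding}
\text{w.e.h.p.,} \quad |V(b) - F(\bar q_b)| \leq \varepsilon \ \text{ for all } b \in L_{n,i}.
\end{equation}

\medskip
\noindent
{\em Counting.}
Take $\delta$, $M$, $N$ and the $I_j$ from Definition~\ref{continuous}(2), for $F$ and $\varepsilon$.
Put
\[
\beta_{T,j} := \lambda\big(\{y : g(y, r_T) \in I_j\}\big)
\qquad \text{and} \qquad
p_j := \sum_T \beta_{T,j} \int_T W \ \in [0, 1].
\]
Let $\alpha_j := 0$ if $p_j = 0$, and $\alpha_j := \delta + (1 - \delta)p_j$ otherwise.
Then $\alpha_j \in \{0\} \cup (\delta, 1]$ and $|\alpha_j - p_j| < \delta$ for all $j$.

\begin{claim}\label{fits}
W.e.h.p., $\bar q_b$ fits $\bar\alpha$ for all $b \in L_{n,i}$.
\end{claim}

\begin{proof}
Clause (a) holds for large $n$ by Remark~\ref{width}.
Grouping the neurons $a$ by the interval $T$ that contains $w(a, b)$, we get
\begin{equation}\label{expectation}
\mbbE\, \fr_j(\bar q_b) = \sum_T \beta_{T,j}\, \pi_b(T).
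\end{equation}

For (b), choose $s > 0$ such that $|\alpha_j - p_j| + 2s < \delta$ for all $j$.
By (N2), if $n$ is large then \eqref{expectation} is within $s$ of $p_j$ for all $b$ and $j$. Moreover,
\[
\mbbP\big( |\fr_j(\bar q_b) - \mbbE\, \fr_j(\bar q_b)| \geq s \big) \leq 2e^{-s^2 n/2}.
\]
If $i = 2$ this is Lemma~\ref{hoeffding}, since $\bar q_b$ has $n$ independent entries.
If $i > 2$ the probability is $0$, since $\bar q_b$ is not random.
So for large $n$, the probability that (b) fails for some $b$ and $j$ is at most
$4M\zeta(n)e^{-s^2 n/2} \leq e^{-s^2 n/4}$.

For (c), suppose that $\alpha_j = 0$. Then $p_j = 0$, so every $T$ has $\beta_{T,j} = 0$ or
$\int_T W = 0$. By (N2), if $n$ is large then every term of \eqref{expectation} vanishes, for all $b$.
Thus, almost surely, $\fr_j(\bar q_b) = 0$ for all $b$.
\end{proof}

\noindent
{\em The limit.}
By the claim, some sequence fits $\bar\alpha$. Fix any such sequence and let $z_\varepsilon \in J$ be the
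value of $F$ on it. Claim~\ref{fits}, Definition~\ref{continuous}(2) and \eqref{rounding} show that
\begin{equation}\label{near}
\text{w.e.h.p.,} \quad |V(b) - z_\varepsilon| \leq 2\varepsilon \ \text{ for all } b \in L_{n,i}.
\end{equation}
The events \eqref{near} for two numbers $\varepsilon$ and $\varepsilon'$ intersect when $n$ is large, so
$|z_\varepsilon - z_{\varepsilon'}| \leq 2\varepsilon + 2\varepsilon'$.
Therefore $\psi_i := \lim_{\varepsilon \to 0} z_\varepsilon \in J$ exists and
$|z_\varepsilon - \psi_i| \leq 2\varepsilon$.
By \eqref{near}, w.e.h.p.\ $|V(b) - \psi_i| \leq 4\varepsilon$ for all $b \in L_{n,i}$, and replacing
$\varepsilon$ by $\varepsilon/5$ gives the stated bound.
The choice of $z_\varepsilon$ involved only $\varepsilon$, $F$, $g$, $W$ and $\lambda$, so $\psi_i$
depends only on the data listed in the theorem.
This proves Theorem~\ref{main}. \hfill $\square$

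\subsection{Proof of Corollary~\ref{two}}

Here we argue as in \cite{Kop}.
Since $h$ is uniformly continuous, $h \circ F_2$ inherits both parts of Definition~\ref{continuous} from
$F_2$, and (N1)--(N3) hold by construction.
The new output is $h(V(b))$, where $b \in L_{n,2}$ is the neuron that was kept.
Now apply Theorem~\ref{main} with $i = 2$ and the continuity of $h$ at $\psi_2$. \hfill $\square$

\begin{rem} {\bf (What the proof does not need)}
Identity \eqref{expectation} does the work of Claims~4.5, 4.6 and~4.8 of \cite{Kop}.
The proofs of those claims take the supports of the densities to be finite unions of intervals, and the
boundaries of certain preimages under $g_2$ to be finite unions of curves.
Continuity alone does not guarantee this. For example, a density proportional to
$\max\{0, x\sin(1/x)\}$ has a support with infinitely many components.
No such regularity is needed above, because we only count entries of the rounded sequence $\bar q_b$.
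Also, the upper bound on the widths matters only in the union bound for $i = 2$.
So the theorem remains true if $|L_{n,2}| = e^{o(n)}$ and the later hidden layers are arbitrarily wide.
\end{rem}

\end{document}
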